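# Exact exponents for the fluctuations of entropy production estimators in quasi-Bernoulli measures

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the waiting-time and hitting-time estimators of the mean entropy production for quasi-Bernoulli measures on a full shift over a finite alphabet. This class contains the Gibbs measures of Hölder potentials. For both estimators and both tails we prove bounds which hold for every block length $n$ and have the exact exponential rate, at every level inside an explicit open interval. Beyond the endpoints of that interval the tails are doubly exponentially small. We also prove full large deviation principles. For the hitting-time estimator the rate function is the minimum of three convex functions, which come from generic, periodic and palindromic blocks, and it is never convex. For Hölder potentials both estimators satisfy a purely Gaussian bound for deviations of every size.

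Keywords: entropy production, Gibbs measures, quasi-Bernoulli measures, return times, concentration inequalities, large deviations

## 1. Introduction

The mean entropy production of a stationary process measures how fast one can tell the process from its time reversal. In the Gibbsian formalism of Maes [12] it is the relative entropy density between the two. To estimate it from data, Chazottes and Redig [5] proposed comparing the time needed to see a given block with the time needed to see the same block written backwards. The search may be made along the trajectory that produced the block (the hitting-time estimator) or along an independent one (the waiting-time estimator). We refer to [15] for numerical work, and to [7] for almost sure convergence under weak hypotheses.

The fluctuations of these estimators are only partly understood. For potentials of summable variation, [5] gives the large deviations of the waiting-time estimator in a bounded interval around the mean. For the hitting-time estimator, [5, remark 4] points to the difficulty caused by short returns and indicates only a local result, on an implicit interval. Maldonado [13] obtained bounds valid for every block length $n$, for Hölder potentials. His main theorem bounds the probability of a deviation of size $t$ of the waiting-time estimator by
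$$Ce^{-nt/4}+4e^{-Bnt^2},\qquad t\ge t^*,$$
where $t^*>0$ is a fixed threshold. For the hitting-time estimator he gives a weaker bound, for the lower tail only.

More is known about a single waiting or return time. Their moment spectra were computed by Chazottes and Ugalde [6] and by Abadi, Amorim, Chazottes and Gallo [2]. Concentration bounds beyond the Hölder class appear in [4]. The closest work to ours is that of Cuneo and Raquépas [8], who proved full large deviation principles for each of these times under decoupling assumptions. Those results do not determine the fluctuations of a ratio of two times. Both times are read from the same trajectory, and a block may overlap its own reversal.

Here we determine these fluctuations for every quasi-Bernoulli measure on a full shift over a finite alphabet. The results are the following.

* For both estimators and both tails we give bounds valid for every $n$ and for arbitrarily small deviations, and we prove that their exponents are exact. This covers all levels in an explicit interval $(-\rho,\rho)$, with constants uniform on compact subintervals. Outside $[-\rho,\rho]$ the tails are doubly exponentially small.
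* Both estimators satisfy a full large deviation principle, with rate functions given by pressure formulas. The rate function of the hitting-time estimator is never convex, and its cumulant generating function never has the Gallavotti–Cohen symmetry.
* In the Hölder setting of [13], both estimators satisfy the two-sided bound $Ce^{-Bnt^2}$ for all $n\ge1$ and all $t>0$.

The role of periodic orbits in short returns was identified in [2, 8], and the cost of an early occurrence of one block appears in [6, 8]. The new ingredients are the joint estimates for the two times and the contribution of palindromes. We use neither an exponential approximation of hitting times nor a concentration inequality for ergodic sums.

The paper is organized as follows. Section 2 contains the setting and the rate functions. Section 3 introduces the estimators. In section 4 we state and prove the main results.

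## 2. Setting and generalities

### 2.1. Gibbs and quasi-Bernoulli measures

Let $A$ be a finite alphabet with at least two letters, two of which we call $0$ and $1$. Let $\sigma$ be the shift on $\Omega=A^{\mathbb Z}$. For a word $u=u_1\cdots u_n$ we write $\bar u=u_n\cdots u_1$, $[u]=\{\omega:\omega_1^n=u\}$ and $\mu(u)=\mu([u])$. The empty word has measure $1$.

Throughout, $\mu$ is a $\sigma$-invariant probability measure which is *quasi-Bernoulli*. This means that every letter has positive measure and that there is $K\ge1$ such that
$$K^{-1}\mu(u)\mu(v)\le\mu(uv)\le K\mu(u)\mu(v)\qquad\text{for all words }u,v. \tag{1}$$
By summation, the same inequalities compare $\mu(E\cap F)$ with $\mu(E)\mu(F)$ whenever $E$ and $F$ depend on two disjoint finite intervals of coordinates. The lower inequality implies that $\mu$ is ergodic.

Suppose that $\mu$ is a Gibbs measure for a potential $\varphi$ of zero pressure. That is, $\mu(\omega_1^n)/\exp\sum_{j<n}\varphi(\sigma^j\omega)$ is bounded away from $0$ and $\infty$, uniformly in $n$ and $\omega$. Then (1) holds. This covers Hölder potentials [3] and, more generally, potentials satisfying Bowen's condition, such as those of summable variation [16]. Functions of a finite Markov chain with positive transition matrix also satisfy (1).

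Put $\delta=K^{-1}\min_{d\in A}\mu(d)$. For every letter $d$ we have $\delta\mu(u)\le\mu(ud)\le(1-\delta)\mu(u)$. Hence, for $u\in A^n$,
$$\delta^n\le\mu(u)\le(1-\delta)^n\qquad\text{and}\qquad n\mu(u)\le1/\delta. \tag{2}$$
By (1), changing one letter of $u$ changes $\mu(u)$ by a bounded factor.

The letters $C,c$ denote positive constants that depend only on $\mu$ and may change from line to line. A constant $C_p$ may also depend on a real parameter $p$, and stays bounded when $p$ stays bounded.

### 2.2. Entropy production

The entropy production up to time $n$ is
$$\dot{\mathbf S}_n(\omega)=\log\frac{\mu(\omega_1^n)}{\mu(\overline{\omega_1^n})}.$$
By (1) and Kingman's theorem, $\dot{\mathbf S}_n/n$ converges almost surely to a constant $\mathscr H$. By (2) the convergence is bounded. Thus $\mathscr H$ is the relative entropy density of $\mu$ with respect to its time reversal, that is, the *mean entropy production*.

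### 2.3. Pressures and rate functions

For $a,b\in\mathbb R$ let
$$Z_n(a,b)=\sum_{u\in A^n}\mu(u)^a\mu(\bar u)^b,\qquad M_n(a,b)=\max_{u\in A^n}\mu(u)^a\mu(\bar u)^b .$$
Both sequences are multiplicative in $n$ up to the factor $K^{|a|+|b|}$. By Fekete's lemma there are real numbers $\Phi(a,b)$ and $\Gamma(a,b)$ such that, for all $n$,
$$|\log Z_n(a,b)-n\Phi(a,b)|\le(|a|+|b|)\log K,\qquad|\log M_n(a,b)-n\Gamma(a,b)|\le(|a|+|b|)\log K. \tag{3}$$
The functions $\Phi$ and $\Gamma$ are convex, symmetric, and nonincreasing in each variable. Also $\Gamma\le\Phi$ and $\Phi(1,0)=0$.

In the Gibbs case, let $\varphi^r$ be the time-reversed potential. Then $\Phi(a,b)$ is the topological pressure of $a\varphi+b\varphi^r$, and $\Gamma(a,b)$ is the maximum of $\int(a\varphi+b\varphi^r)\,d\nu$ over invariant probability measures $\nu$.

Set $\gamma=-\Gamma(1,0)$ and $\rho=\Gamma(-1,0)$. Then $0<\gamma\le\rho<\infty$, and
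$$K^{-1}e^{-n\rho}\le\mu(u)\le Ke^{-n\gamma}\qquad(u\in A^n). \tag{4}$$
In particular $0\le\mathscr H\le\rho-\gamma<\rho$.

Define
$$\Sigma(x,y)=\inf_{a,b}\{\Phi(a,b)+ax+by\},\qquad D=\{(x,y):\Sigma(x,y)>-\infty\}.$$
The function $\Sigma$ is concave and upper semicontinuous. The next proposition is a standard piece of multifractal formalism, which we prove for completeness.

**Proposition 2.1.** *For every $(x,y)\in D$ there are sets $\mathcal U_n(x,y)\subset A^n$ with at least $e^{n\Sigma(x,y)-o(n)}$ elements, on which, uniformly,*
$$\mu(u)=e^{-nx+o(n)},\qquad\mu(\bar u)=e^{-ny+o(n)}.$$
*The set $D$ is a compact convex subset of $[\gamma,\rho]^2$, we have $0\le\Sigma\le\log|A|$ on $D$, and*
$$\Phi(a,b)=\max_{D}\{\Sigma(x,y)-ax-by\},\qquad\Gamma(a,b)=\max_D\{-ax-by\}. \tag{5}$$

**Proof.** Write $\mathbf x=(x,y)$, $\kappa=\log K$ and $X(u)=(-\log\mu(u),-\log\mu(\bar u))$. Fix $m\ge1$, and define $\Sigma_m$ like $\Sigma$, with $\Phi_m=\frac1m\log Z_m$ in place of $\Phi$. The minimax theorem and (3) give
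$$\max_{|\mathbf x'-\mathbf x|_\infty\le\kappa/m}\Sigma_m(\mathbf x')=\inf_{a,b}\Big\{\Phi_m(a,b)+ax+by+\frac\kappa m(|a|+|b|)\Big\}\ge\Sigma(\mathbf x).$$
Let $\mathbf x'$ be a maximizer. Apply Cramér's theorem in $\mathbb R^2$ [9] to the vectors $X(Y_i)/m$, where $Y_1,\dots,Y_{\lfloor n/m\rfloor}$ are independent and uniform in $A^m$. The rate at $\mathbf x'$ is $m(\log|A|-\Sigma_m(\mathbf x'))$. So for at least $e^{n\Sigma(\mathbf x)-o(n)}$ choices of these blocks, the average of the vectors is within $1/m$ of $\mathbf x'$.

Concatenate the blocks and pad with ones to obtain $u\in A^n$. By (1),
$$|X(u)/n-\mathbf x|_\infty\le(2\kappa+1)/m+o(1).$$
Letting $m$ tend to infinity slowly with $n$ gives the sets $\mathcal U_n$.

These sets are nonempty for large $n$. Hence $\mathbf x\in[\gamma,\rho]^2$ and $Z_n(a,b)\ge e^{-n(ax+by)-o(n)}$, which gives $\Sigma(\mathbf x)\ge0$. Thus $D=\{\Sigma\ge0\}$ is compact and convex. Also $\Sigma\le\Phi(0,0)=\log|A|$. The first formula in (5) is convex duality. The second follows from it, because $\Gamma(a,b)=\lim_{\beta\to\infty}\Phi(\beta a,\beta b)/\beta$. □

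We now introduce the three functions that govern the fluctuations. With the notation $\langle p\rangle=\min\{p,1\}$, set
$$\begin{aligned}
\Lambda_{\rm w}(p)&=\Phi\big(1+\langle p\rangle,\langle-p\rangle\big),\\
\Lambda_{\rm per}(p)&=\Gamma\big(1,\langle-p\rangle\big),\\
\Lambda_{\rm pal}(p)&=\max\Big\{\Phi\big(1+\langle p\rangle,1\big),\ \tfrac12\Phi\big(1+\langle p\rangle,1+\langle p\rangle\big)\Big\}.
\end{aligned}\tag{6}$$
Let $I_{\rm w},I_{\rm per},I_{\rm pal}$ be their Legendre transforms, $I(s)=\sup_p\{ps-\Lambda(p)\}$.

**Proposition 2.2.** *(i) The three functions in (6) are convex. With $\min\emptyset=\infty$, we have*
$$I_{\rm w}(s)=\min\big\{x-\Sigma(x,y)+(x-\xi)+(y-\eta)\big\}, \tag{7}$$
*the minimum being over $(x,y)\in D$, $0\le\xi\le x$ and $0\le\eta\le y$ with $\eta-\xi=s$. Next,*
$$I_{\rm per}(s)=\min\big\{x+(y-s)\big\}, \tag{8}$$
*over $(x,y)\in D$ with $0\le s\le y$. Finally,*
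$$I_{\rm pal}(s)=\min\Big\{\theta\big(x+y-\Sigma(x,y)\big)+\frac{1-\theta}2\big(x'+y'-\Sigma(x',y')\big)+(\zeta+s)\Big\}, \tag{9}$$
*over $\theta\in[0,1]$ and $(x,y),(x',y')\in D$ with $0\le-s\le\zeta$, where $\zeta=\theta x+\frac{1-\theta}2(x'+y')$.*

*These functions are finite exactly on $[-\rho,\rho]$, $[0,\rho]$ and $[-\rho,0]$ respectively, and are continuous on those intervals.*

*(ii) We have $\Lambda_{\rm w}(0)=0$ and $\Lambda_{\rm w}'(0)=\mathscr H$, so $I_{\rm w}$ vanishes only at $\mathscr H$. The minimum of $\Lambda_{\rm w}$ is attained at $-1/2$. Moreover*
$$\Lambda_{\rm per}(0)=-\gamma,\qquad\Lambda_{\rm pal}(0)\le-\max\{\gamma/2,\ I_{\rm w}(0)\},\qquad\Lambda_{\rm per}\le\Lambda_{\rm w}\ \text{ on }(-\infty,0]. \tag{10}$$

**Proof.** (i) Each right-hand side in (7)–(9) comes from minimizing a lower semicontinuous function over a compact set, so it is lower semicontinuous in $s$. It is convex in $s$ because the expression minimized and the constraints are jointly convex. For (9), one uses $\theta$, $\theta(x,y)$ and $(1-\theta)(x',y')$ as variables.

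We have the identity
$$\max_{0\le\xi\le x}\{-p\xi-(x-\xi)\}=-\langle p\rangle x .$$
Together with (5), it shows that the Legendre transforms of the three right-hand sides are the three functions in (6). Convex duality gives (7)–(9).

The domains follow from $\max_Dx=\max_Dy=\rho$. A finite, convex, lower semicontinuous function on a compact interval is continuous.

(ii) The differentiability is a variant of a result of Heurteaux [11]. For $|p|\le1$, (3) gives
$$m\Lambda_{\rm w}(p)\le3\log K+\log\int e^{p\dot{\mathbf S}_m}\,d\mu .$$
Take $p=\beta/m$ and let $m\to\infty$. By bounded convergence,
$$\beta\Lambda_{\rm w}'(0\pm)\le3\log K+\beta\mathscr H\qquad\text{for }\pm\beta>0 .$$
Letting $\beta\to\pm\infty$ gives $\Lambda_{\rm w}'(0+)\le\mathscr H\le\Lambda_{\rm w}'(0-)$. Convexity forces equality.

On $[-1,0]$ we have $\Lambda_{\rm w}(p)=\Lambda_{\rm w}(-1-p)$. So $-1/2$ is a minimum point, and $I_{\rm w}(0)=-\Phi(\frac12,\frac12)$.

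The equality $\Lambda_{\rm per}(0)=-\gamma$ is the definition of $\gamma$. By (4), $\Phi(1,1)\le-\gamma$, so $\Lambda_{\rm pal}(0)=\frac12\Phi(1,1)\le-\gamma/2$. Since $Z_n(1,1)\le Z_n(\frac12,\frac12)^2$, we also have $\Lambda_{\rm pal}(0)\le\Phi(\frac12,\frac12)$. Finally, for $p\le0$,
$$\Gamma(1,\langle-p\rangle)\le\Phi(1,\langle-p\rangle)\le\Phi(1+p,\langle-p\rangle).\qquad\square$$

For the tails we need the one-sided versions
$$\begin{aligned}
J_{\rm per}(s)&=\inf_{s'\ge s}I_{\rm per}(s')=\sup_{p\ge0}\{ps-\Lambda_{\rm per}(p)\},\\
J_{\rm pal}(s)&=\inf_{s'\le s}I_{\rm pal}(s')=\sup_{p\le0}\{ps-\Lambda_{\rm pal}(p)\}.
\end{aligned}$$
In the first line, both expressions equal $-\Lambda_{\rm per}(0)$ if $s\le\Lambda_{\rm per}'(0+)$, and $I_{\rm per}(s)$ otherwise. The second line is analogous. By (10), $J_{\rm per}\ge\gamma$ and $J_{\rm pal}\ge\gamma/2$.

Likewise, the supremum defining $I_{\rm w}(s)$ may be restricted to $p\ge0$ if $s\ge\mathscr H$, and to $p\le0$ if $s\le\mathscr H$.

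## 3. Estimation of the entropy production

We say that $v\in A^n$ *occurs at time $k$* in $\omega$ if $\omega_{k+1}^{k+n}=v$. Let $T_v(\omega)$ be the first such time $k\ge1$. Given $\omega$, put $u=\omega_1^n$ and
$$\tau_n=T_u(\omega),\qquad\tau_n^r=T_{\bar u}(\omega).$$
For an independent trajectory $\omega'$, put
$$w_n=T_u(\omega'),\qquad w_n^r=T_{\bar u}(\omega').$$
The hitting-time and waiting-time estimators of [5] are
$$\dot{\mathcal S}_n^\tau=\log\frac{\tau_n^r}{\tau_n},\qquad\dot{\mathcal S}_n^{\rm w}=\log\frac{w_n^r}{w_n}.$$
We write $\mathbb P=\mu\times\mu$. For potentials of summable variation, both estimators divided by $n$ converge almost surely to $\mathscr H$ [5, corollary 1].

The following informal description explains (7)–(9). It is made precise in section 4.

* In (7), a block $u$ is drawn from $\mathcal U_n(x,y)$, at exponential cost $x-\Sigma(x,y)$. Then $u$ and $\bar u$ occur early, at times $e^{n\xi}$ and $e^{n\eta}$, at costs $x-\xi$ and $y-\eta$.
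* In (8), the block has a short period, so it returns at once at no further exponential cost.
* In (9), the trajectory begins with a palindrome of length about $(1+\theta)n$, so the reversed block appears at once.

The last two mechanisms act only on the single-trajectory estimator.

Recall that random variables $V_n$ satisfy the *large deviation principle* with rate function $I$ if, for every Borel set $E\subset\mathbb R$, all limit points of $\frac1n\log\Pr\{V_n\in E\}$ lie between $-\inf_{\operatorname{int}E}I$ and $-\inf_{\operatorname{cl}E}I$.

## 4. Fluctuation bounds and large deviations

We begin with the waiting-time estimator.

**Theorem 4.1.** *Let $\mu$ be a quasi-Bernoulli measure on the full shift over a finite alphabet.*

*(i) For every $r<\rho$ there is a constant $C(r)$ such that, for all $n\ge1$, either choice of sign, and all $t>0$ with $|\mathscr H\pm t|\le r$,*
$$\mathbb P\Big\{\pm\Big(\frac1n\dot{\mathcal S}_n^{\rm w}-\mathscr H\Big)>t\Big\}\le C(r)\,e^{-nI_{\rm w}(\mathscr H\pm t)}.$$

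*(ii) There are $C,c>0$ such that, for all $n\ge1$ and $t\ge0$,*
$$\mathbb P\Big\{\frac1n\big|\dot{\mathcal S}_n^{\rm w}\big|>\rho+t\Big\}\le C\exp(-ce^{nt}).$$

*(iii) The sequence $\frac1n\dot{\mathcal S}_n^{\rm w}$ satisfies the large deviation principle with rate function $I_{\rm w}$. The exponent in (i) is positive and exact: $-\frac1n\log$ of the probability converges to $I_{\rm w}(\mathscr H\pm t)$.*

**Remark 4.1.** The threshold $t^*$ produced by the proof in [13] is at least $4\log2$. For a fair coin, $\mathscr H=0$ and $\rho=\log2$. In that example the whole range $t\ge t^*$ lies in the doubly exponential regime (ii), while (i) and (iii) give the exponent $t$ for $0<t<\log2$.

For the hitting-time estimator each tail has one extra term.

**Theorem 4.2.** *Let $\mu$ be as in theorem 4.1.*

*(i) For every $r<\rho$ there is a constant $C(r)$ such that, for all $n\ge1$ and $t>0$,*
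$$\begin{aligned}
\mu\Big\{\frac1n\dot{\mathcal S}_n^\tau-\mathscr H>t\Big\}&\le C(r)\Big(e^{-nI_{\rm w}(\mathscr H+t)}+n\,e^{-nJ_{\rm per}(\mathscr H+t)}\Big)&&\text{if }|\mathscr H+t|\le r,\\
\mu\Big\{\mathscr H-\frac1n\dot{\mathcal S}_n^\tau>t\Big\}&\le C(r)\Big(e^{-nI_{\rm w}(\mathscr H-t)}+n\,e^{-nJ_{\rm pal}(\mathscr H-t)}\Big)&&\text{if }|\mathscr H-t|\le r.
\end{aligned}$$

*(ii) The bound of theorem 4.1(ii) also holds for $\dot{\mathcal S}_n^\tau$.*

*(iii) The sequence $\frac1n\dot{\mathcal S}_n^\tau$ satisfies the large deviation principle with rate function*
$$I_\tau=\min\{I_{\rm w},I_{\rm per},I_{\rm pal}\}.$$
*The exponents in (i) are positive and exact: $-\frac1n\log$ of the two probabilities converges, respectively, to*
$$\min\{I_{\rm w},J_{\rm per}\}(\mathscr H+t)\qquad\text{and}\qquad\min\{I_{\rm w},J_{\rm pal}\}(\mathscr H-t).$$

In the Hölder setting of [13] we get a simple bound with no threshold.

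**Corollary 4.1.** *Let $\mu$ be the Gibbs measure of a Hölder continuous potential. There are $B,C>0$ such that, for all $n\ge1$ and all $t>0$,*
$$\mathbb P\Big\{\Big|\frac1n\dot{\mathcal S}_n^{\rm w}-\mathscr H\Big|>t\Big\}+\mu\Big\{\Big|\frac1n\dot{\mathcal S}_n^\tau-\mathscr H\Big|>t\Big\}\le Ce^{-Bnt^2}.$$

The next statement settles the point left open in [5, remark 4].

**Corollary 4.2.** *Let $\mu$ be as in theorem 4.1. For every $p\in\mathbb R$,*
$$\lim_{n\to\infty}\frac1n\log\int e^{p\dot{\mathcal S}_n^{\rm w}}\,d\mathbb P=\Lambda_{\rm w}(p),\qquad\lim_{n\to\infty}\frac1n\log\int e^{p\dot{\mathcal S}_n^\tau}\,d\mu=\Lambda_\tau(p),$$
*where $\Lambda_\tau=\max\{\Lambda_{\rm w},\Lambda_{\rm per},\Lambda_{\rm pal}\}$. We have $\Lambda_\tau(-1)\ge\frac12\log|A|>0=\Lambda_\tau(0)$, so the Gallavotti–Cohen symmetry $p\mapsto-1-p$ fails for $\Lambda_\tau$. The function $I_\tau$ is not convex.*

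**Remark 4.2.** For $|p|<1$ and summable variations, the first limit is [5, theorem 3]. For $|p|\ge1$ the arXiv version of that paper obtains the value $+\infty$. That value is excluded by theorem 4.1(ii), and corollary 4.2 gives the correct one.

**Remark 4.3.** Both extra terms in theorem 4.2 are needed.

For the uniform Bernoulli measure, $\rho=\log|A|$ and $I_{\rm w}(s)=|s|$ on $[-\rho,\rho]$. Also $I_{\rm pal}(s)=\frac32\rho+s$ on $[-\rho,0]$. So for $0<t<\rho$ the lower-tail exponent of the hitting-time estimator is $\min\{t,\rho/2\}$.

Next, consider the Markov chain on $\mathbb Z/3\mathbb Z$ that moves forward with probability $f=1-2\epsilon$ and makes each of the other two moves with probability $\epsilon\in(0,1/3)$. Here
$$e^{\Phi(a,b)}=f^a\epsilon^b+\epsilon^{a+b}+\epsilon^af^b,\qquad\rho=-\log\epsilon .$$
One finds $J_{\rm per}(s)=-\log f$ for $s\le\rho$, whereas $I_{\rm w}(\rho)=-\log(f^2+\epsilon^2)>-\log f$. Hence periodic blocks dominate the upper tail near $\rho$.

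**Proof of theorem 4.1.** We first prove the upper bounds. The starting point is a tail estimate of the kind introduced by Galves and Schmitt [10] and refined by Abadi [1]. We follow their second moment method. We need the estimate to remain valid when two blocks of the trajectory are prescribed.

**Lemma 4.1.** *Let $v\in A^n$ and $m\ge0$. Let $G$ be an event defined by prescribing the letters on at most two disjoint intervals, each of length at most $2n$. Then*
$$\mu(G\cap\{T_v\ge m\})\le C\mu(G)\,e^{-cm\mu(v)}.$$

*Proof.* Let $m_0=\lceil1/\mu(v)\rceil$, and let $N$ count the occurrences of $v$ at times $1,\dots,m_0$. Then $1\le\int N\,d\mu\le2$.

Two occurrences at given times at distance $d$ have probability at most $K\mu(v)(1-\delta)^d$ if $d<n$, and at most $K\mu(v)^2$ otherwise. Hence $\int N^2\,d\mu\le C$. By the Cauchy–Schwarz inequality, $\mu\{N\ge1\}\ge c_0$ for a constant $c_0>0$.

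Cut the trajectory into windows of length $m_0+n$, which is at most $C/\mu(v)$ by (2). By (1), each window contains $v$ with probability at least $c_0/K$, given all the previous windows. Therefore
$$\mu\{v\text{ occurs at none of }j\text{ given consecutive times}\}\le Ce^{-cj\mu(v)}. \tag{11}$$

Now discard the times $k\in[1,m)$ for which $[k+1,k+n]$ meets an interval defining $G$. The remaining times form at most three runs, and one of them has at least $(m-6n)/3$ elements. Let $F$ be the event that $v$ occurs at no time of that run. It depends on an interval disjoint from those defining $G$.

Write $G=G_1\cap G_2$, where $G_1$ and $G_2$ concern coordinates to the left and to the right of that interval. One or both may be trivial. Then
$$\mu(G\cap F)\le K^2\mu(G_1)\mu(F)\mu(G_2)\le K^3\mu(G)\mu(F).$$
We conclude by (11) and the bound $n\mu(v)\le1/\delta$. □

The next lemma controls the ratio of two hitting times. It makes no assumption on how the two words overlap.

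**Lemma 4.2.** *For $u,v,v'\in A^n$, $L>0$ and $p\ge0$,*
$$\begin{aligned}
\mu\{T_{v'}\ge LT_v\}&\le C_p\,L^{-p}\mu(v)^{\langle p\rangle}\mu(v')^{-p},\\
\mu\big([u]\cap\{T_{v'}\ge LT_v,\ T_v\ge n\}\big)&\le C_p\,\mu(u)\,L^{-p}\mu(v)^{\langle p\rangle}\mu(v')^{-p}.
\end{aligned}$$

*Proof.* Put $\alpha=L\mu(v')$. Since $T_v\ge1$, lemma 4.1 bounds the first probability by $Ce^{-c\alpha}$.

For a second bound, split according to the value $j$ of $T_v$. Apply lemma 4.1 with $m=Lj$ and $G=\{v\text{ occurs at time }j\}$. This gives
$$\mu\{T_{v'}\ge LT_v\}\le C\mu(v)\sum_{j\ge1}e^{-cj\alpha}\le C\mu(v)\,\alpha^{-1}e^{-c\alpha/2}.$$
The geometric mean of the two bounds, with weights $1-\langle p\rangle$ and $\langle p\rangle$, is at most
$$C\mu(v)^{\langle p\rangle}\alpha^{-\langle p\rangle}e^{-c\alpha/2}\le C_p\,\mu(v)^{\langle p\rangle}\alpha^{-p}.$$

The second inequality is proved in the same way. Use $G=[u]$ for the first bound. For the second use $G=[u]\cap\{v\text{ occurs at time }j\}$ with $j\ge n$, which has measure at most $K\mu(u)\mu(v)$. □

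For $p\ge0$, apply lemma 4.2 with $(v,v',L)=(u,\bar u,e^{ns})$. For $p\le0$, apply it with $(v,v',L)=(\bar u,u,e^{-ns})$ and exponent $-p$. Multiply by $\mu(u)$, sum over $u$ and use (3). For all $n\ge1$ and $s\in\mathbb R$ we obtain
$$\begin{aligned}
\mathbb P\{\dot{\mathcal S}_n^{\rm w}\ge ns\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}\qquad(p\ge0),\\
\mathbb P\{\dot{\mathcal S}_n^{\rm w}\le ns\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}\qquad(p\le0).
\end{aligned}\tag{12}$$

For $|s|\le r$ we have
$$ps-\Lambda_{\rm w}(p)\le\max\{I_{\rm w}(\rho),I_{\rm w}(-\rho)\}-|p|(\rho-r), \tag{13}$$
while the left-hand side vanishes at $p=0$. So the optimal $p$ stays in a bounded set that depends only on $r$ and $\mu$. Optimizing in (12) proves (i).

If $|\dot{\mathcal S}_n^{\rm w}|>n(\rho+t)$, then one of $w_n,w_n^r$ exceeds $e^{n(\rho+t)}$. Thus (ii) follows from lemma 4.1 and (4).

Since $I_{\rm w}$ is nonincreasing to the left of $\mathscr H$ and nondecreasing to its right, (12) also gives the large deviation upper bound.

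We turn to the lower bound. We shall place words at prescribed times and isolate them by long runs of zeros, as is usual in marker constructions. From now on $n$ is large and $\ell=\lceil n^{1/4}\rceil$. Call a word of $A^n$ *separable* if it begins and ends with $1$ and does not contain $0^{\ell+1}$. The reversal of a separable word is separable.

**Lemma 4.3.** *Let $z$ be a word of length at most $2n$, possibly empty. Let $v\in A^n$ be separable, and suppose that it does not occur in $z$ except possibly as a prefix. Let $j\ge5n$ satisfy $j\mu(v)\le1/4$. Then*
$$\mu([z]\cap\{T_v=j\})\ge e^{-C\ell}\mu(z)\mu(v). \tag{14}$$
*Suppose also that $v'\ne v$ satisfies the same assumptions as $v$, that $j'\ge j+5n$, and that $j'\mu(v')\le1/4$. Then*
$$\mu([z]\cap\{T_v=j,\ T_{v'}=j'\})\ge e^{-C\ell}\mu(z)\mu(v)\mu(v'). \tag{15}$$

*Proof.* Write $\mathbf 0=0^{\ell+1}$. Consider the trajectories that begin with
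$$z\,\mathbf 0\,Y\,\mathbf 0\,v\,\mathbf 0\,Y'\,\mathbf 0\,v'.$$
The lengths of $Y$ and $Y'$ are fixed so that the displayed $v$ and $v'$ occur at times $j$ and $j'$. We require that $Y$ contain neither $v$ nor $v'$, and that $Y'$ not contain $v'$.

An occurrence of a separable word cannot meet a block $\mathbf 0$. Otherwise it would contain that block, or have its first or last letter inside it. Therefore $T_v=j$ and $T_{v'}=j'$ on these trajectories.

By a union bound, the admissible words $Y$ have total measure at least $1/2$, and so do the admissible words $Y'$. Applying (1) eight times, and using $\mu(\mathbf 0)\ge\delta^{\ell+1}$, gives (15).

For (14), stop after $v$ and require only that $Y$ not contain $v$. □

To produce separable words we use the marker
$$g=11\,0^\ell\,101 .$$
Let $v$ be a word of length $m$, with $\sqrt n\le m\le n$. Form $v^\circ$ by overwriting with $1$ the first letter, the last letter, and all letters whose position is a multiple of $\ell$. Form $v^\star$ by overwriting the first $\ell+5$ letters of $v^\circ$ with $g$.

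Both words begin and end with $1$. The word $v^\circ$ does not contain $0^\ell$, and $v^\star$ contains it exactly once, inside $g$.

Each operation overwrites a fixed set of $O(m/\ell+\ell)=o(m)$ positions. It is therefore at most $e^{o(m)}$-to-one, and it changes $\mu(v)$ and $\mu(\bar v)$ by factors $e^{o(m)}$. Hence the images $\mathcal U_m^\circ(x,y)$ and $\mathcal U_m^\star(x,y)$ of $\mathcal U_m(x,y)$ still satisfy the estimates of proposition 2.1.

Fix $(x,y)\in D$, $0<\xi<x$ and $0<\eta<y$, with $\xi\ne\eta$. Every $u\in\mathcal U_n^\star(x,y)$ is separable. It differs from $\bar u$, because its only run $0^\ell$ is near its beginning.

Take integers $i\in[e^{n\xi},2e^{n\xi}]$ and $i'\in[e^{n\eta},2e^{n\eta}]$. For large $n$, inequality (15) applies with $z$ empty, the two words being ordered according to the sign of $\eta-\xi$. It gives
$$\mu\{T_u=i,\ T_{\bar u}=i'\}\ge e^{-n(x+y)-o(n)}.$$
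Multiplying by $\mu(u)$ and summing over $u,i,i'$, we get
$$\mathbb P\big\{|\dot{\mathcal S}_n^{\rm w}-n(\eta-\xi)|\le\log2\big\}\ge e^{-n[x-\Sigma(x,y)+(x-\xi)+(y-\eta)]-o(n)}. \tag{16}$$

The exponent is continuous in $(\xi,\eta)$, and the pairs considered are dense in $[0,x]\times[0,y]$. By (7), this proves the large deviation lower bound for open sets.

Finally, the exponent in (i) is positive by proposition 2.2(ii). It is exact by the lower bound just proved and the continuity of $I_{\rm w}$ on $[-\rho,\rho]$. □

**Proof of theorem 4.2.** The second inequality of lemma 4.2 gives, exactly as in (12),
$$\begin{aligned}
\mu\{\dot{\mathcal S}_n^\tau\ge ns,\ \tau_n\ge n\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}\qquad(p\ge0),\\
\mu\{\dot{\mathcal S}_n^\tau\le ns,\ \tau_n^r\ge n\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}\qquad(p\le0).
\end{aligned}\tag{17}$$
The following lemma deals with the times smaller than $n$.

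**Lemma 4.4.** *For all $n\ge1$ and $m>0$,*
$$\mu\{\tau_n<n,\ \tau_n^r\ge m\}\le C_p\,n\,m^{-p}e^{n\Lambda_{\rm per}(p)}\qquad(p\ge0), \tag{18}$$
$$\mu\{\tau_n<n,\ 2n\le\tau_n^r\le m\}\le C_p\,n\,m^{-p}e^{n\Lambda_{\rm per}(p)}\qquad(p\le0), \tag{19}$$
$$\mu\{\tau_n^r<n,\ \tau_n\ge m\}\le C_p\,n\,m^{p}e^{n\Lambda_{\rm pal}(p)}\qquad(p\le0), \tag{20}$$
$$\mu\{\tau_n^r<n,\ 2n\le\tau_n\le m\}\le C_p\,n\,m^{p}e^{n\Lambda_{\rm pal}(p)}\qquad(p\ge0). \tag{21}$$

*Proof.* Let $|z|\le2n$, $v\in A^n$ and $\beta\ge0$. Lemma 4.1 gives
$$\mu([z]\cap\{T_v\ge m\})\le C_\beta\,\mu(z)\,m^{-\beta}\mu(v)^{-\beta}. \tag{22}$$
In (19) and (21) we may assume $m\ge1$, since otherwise the events are empty. A union bound and (1) then give
$$\mu([z]\cap\{2n\le T_v\le m\})\le\mu(z)\min\{1,Km\mu(v)\}\le K\mu(z)\,m^\beta\mu(v)^{\langle\beta\rangle}. \tag{23}$$

Suppose $\tau_n=k<n$, and put $z=\omega_1^{n+k}$ and $u=\omega_1^n$. Then $z$ has period $k$. So $z=qu$, where $q=\omega_1^k$ determines $u$. Summing over all such $z$, we have for every real $b$
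$$\sum_z\mu(z)\mu(\bar u)^b\le K\sum_{q\in A^k}\mu(q)\,M_n(1,b)\le C_b\,e^{n\Gamma(1,b)}.$$
Apply (22) and (23) with $v=\bar u$ and $\beta=|p|$. In both cases the power of $\mu(\bar u)$ is $b=\langle-p\rangle$. Summing over $k$ gives (18) and (19).

Suppose now $\tau_n^r=k<n$. The word $z=\omega_1^{n+k}$ has prefix $u$ and suffix $\bar u$, and so does $\bar z$. This prefix and this suffix cover the whole word, so $z$ is a palindrome. Consequently
$$z=q\,h\,d\,\bar h\,\bar q,\qquad u=q\,h\,d\,\bar h,$$
where $|q|=k$, $|h|=\lfloor(n-k)/2\rfloor$, and $d$ is empty or a single letter.

With $b=\langle p\rangle$, (1) and (3) give
$$\sum_z\mu(z)\mu(u)^b\le C_p\,Z_k(1+b,1)\,Z_{|h|}(1+b,1+b)\le C_p\,e^{n\Lambda_{\rm pal}(p)}.$$
The last step uses $n-1\le k+2|h|\le n$. Apply (22) and (23) with $v=u$ and $\beta=|p|$, and sum over $k$. This gives (20) and (21). □

Both times are at least $1$. So (17), together with (18) for $m=e^{ns}$ and (20) for $m=e^{-ns}$, gives
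$$\begin{aligned}
\mu\{\dot{\mathcal S}_n^\tau\ge ns\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}+C_{p'}\,n\,e^{-n(p's-\Lambda_{\rm per}(p'))}\qquad(p,p'\ge0),\\
\mu\{\dot{\mathcal S}_n^\tau\le ns\}&\le C_p\,e^{-n(ps-\Lambda_{\rm w}(p))}+C_{p'}\,n\,e^{-n(p's-\Lambda_{\rm pal}(p'))}\qquad(p,p'\le0).
\end{aligned}\tag{24}$$
Since $I_{\rm per}(\rho)$ and $I_{\rm pal}(-\rho)$ are finite, the argument in (13) shows that the optimal $p'$ also stays bounded for $|s|\le r$. This proves (i).

Part (ii) follows as before, from (4) and lemma 4.1 with $G=[u]$.

*Large deviation upper bound.* By (ii) the sequence is exponentially tight. So it suffices to show, for each $s$, that the event
$$E_n=\Big\{\Big|\frac1n\dot{\mathcal S}_n^\tau-s\Big|<\epsilon\Big\}$$
satisfies
$$\lim_{\epsilon\to0}\limsup_{n\to\infty}\frac1n\log\mu(E_n)\le-I_\tau(s).$$
There are three cases.

Suppose $s>\mathscr H$. By (17), the part of $E_n$ where $\tau_n\ge n$ has rate at least $I_{\rm w}(s)$. On the part where $\tau_n<n$, for small $\epsilon$ and large $n$,
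$$2n\le e^{n(s-\epsilon)}\le\tau_n^r\le ne^{n(s+\epsilon)}.$$
For every real $p$, either (18) or (19) bounds the measure of this part by
$$\exp\big(-n[ps-\Lambda_{\rm per}(p)-|p|\epsilon]+o(n)\big).$$
Its rate is therefore at least $I_{\rm per}(s)$.

Suppose $s<0$. By (17), the part where $\tau_n^r\ge n$ has rate at least $I_{\rm w}(s)$. On the other part, for small $\epsilon$ and large $n$,
$$2n\le e^{n(-s-\epsilon)}\le\tau_n\le ne^{n(-s+\epsilon)}.$$
In the same way, (20) and (21) show that its rate is at least $I_{\rm pal}(s)$.

Suppose $0\le s\le\mathscr H$. Again the part where $\tau_n^r\ge n$ has rate at least $I_{\rm w}(s)$. By (20) with $p=0$ and $m=1$, and by (10), the event $\{\tau_n^r<n\}$ has rate at least
$$-\Lambda_{\rm pal}(0)\ge I_{\rm w}(0)\ge I_{\rm w}(s).$$

*Large deviation lower bound.* For each choice of parameters in (7), (8) or (9), we construct an event on which $\dot{\mathcal S}_n^\tau=ns+O(\log n)$ and whose rate is at most the corresponding cost. Once the points of $D$ are fixed, the costs are continuous in the other parameters. Since we need the bound only for open sets, we may assume that the inequalities on $\xi,\eta,\theta,s$ are strict and that $\xi\neq\eta$.

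*Generic blocks.* Repeat the proof of (16), using (15) with $z=u$ in place of the empty word. This gives the same estimate for $\dot{\mathcal S}_n^\tau$, hence the cost in (7).

*Periodic blocks.* Let $(x,y)\in D$ and $0<s<y$. Put $k=\lceil\sqrt n\rceil$ and choose $q\in\mathcal U_k^\star(x,y)$.

Since $k>2(\ell+5)$, there is an integer $i$ such that neither $i$ nor $i+n-1$ is congruent modulo $k$ to a position of the marker. Overwrite with $1$ the letters of $q$ at these two residues. Let $\pi$ be the $k$-periodic sequence with $\pi_1^k$ equal to the resulting word, and set
$$u=\pi_i^{i+n-1},\qquad z=\pi_i^{i+n+k-1}.$$
The word $u$ is separable and contains $g$. It occurs in $z$ at times $0$ and $k$.

Every run $0^\ell$ in $\pi$ is preceded by $11$. But $\bar u$ contains $\bar g=101\,0^\ell\,11$, where this run is preceded by $01$. So $\bar u$ does not occur in $z$.

The words $u$ and $z$ consist of $n/k+O(1)$ full periods and at most two shorter pieces. By (1) and (2),
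$$\mu(z)=e^{-nx+o(n)},\qquad\mu(\bar u)=e^{-ny+o(n)}.$$
Apply (14) with $v=\bar u$, and sum over $j\in[e^{ns},2e^{ns}]$. We obtain an event of measure at least $e^{-n[x+(y-s)]-o(n)}$. On it $1\le\tau_n\le k$, so $\dot{\mathcal S}_n^\tau=ns+O(\log n)$. This is the cost in (8).

*Palindromic blocks.* Let $(x,y),(x',y')\in D$, $0<\theta<1$ and $0<-s<\zeta$. Put $m=\lfloor(1-\theta)n/2\rfloor$ and $k=n-2m$. For $q\in\mathcal U_k^\star(x,y)$ and $h\in\mathcal U_m^\circ(x',y')$, set
$$u=q\,h\,\bar h,\qquad z=q\,h\,\bar h\,\bar q .$$
The word $u$ is separable, and $\bar u$ occurs in $z$ at time $k$.

The run $0^\ell$ appears exactly twice in $z$, starting at positions $3$ and $n+k-\ell-1$. An occurrence of $u$ at a time $i\in[1,k]$ would create such a run at position $i+3$, which lies strictly between these two. So $u$ occurs in $z$ only as a prefix.

There are at least
$$\exp\Big(n\Big[\theta\Sigma(x,y)+\frac{1-\theta}2\Sigma(x',y')\Big]-o(n)\Big)$$
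such words $z$. For each of them,
$$\mu(z)=\exp\Big(-n\Big[\theta(x+y)+\frac{1-\theta}2(x'+y')\Big]+o(n)\Big),\qquad\mu(u)=e^{-n\zeta+o(n)}.$$
Apply (14) with $v=u$, and sum over $z$ and over $j\in[e^{-ns},2e^{-ns}]$. The resulting event has rate at most the cost in (9). On it $1\le\tau_n^r\le k$, so $\dot{\mathcal S}_n^\tau=ns+O(\log n)$.

This proves the large deviation principle. Apply its lower bound to the open half-lines $(\mathscr H+t,\infty)$ and $(-\infty,\mathscr H-t)$. By the continuity in proposition 2.2(i), the resulting exponents match those in (i). They are positive by proposition 2.2(ii). □

**Proof of corollary 4.1.** For Hölder potentials the pressure is real analytic [14]. Hence there are $p_0,V>0$ such that
$$\Lambda_{\rm w}(p)\le p\mathscr H+Vp^2\qquad(|p|\le p_0).$$
By (10), after decreasing $p_0$, both $\Lambda_{\rm per}$ and $\Lambda_{\rm pal}$ are at most $\Lambda_{\rm w}-\gamma/4$ on $[-p_0,p_0]$. This gap absorbs the factor $n$ in (24).

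Taking $p=p'=\pm t/(2V)$ in (12) and (24) gives the bound $Ce^{-nt^2/(4V)}$ for $0<t\le t_0:=2Vp_0$.

Let $t_1=\max\{t_0,2(\rho+\mathscr H)\}$. For $t_0\le t\le t_1$ the probabilities are at most their values at $t_0$. So the bound persists with $B=t_0^2/(4Vt_1^2)$.

For $t\ge t_1$, a deviation of size $t$ forces the normalized estimator to exceed $\rho+t/2$ in absolute value. Part (ii) of the two theorems then gives the bound
$$C\exp(-ce^{nt/2})\le Ce^{-cnt^2/8}.\qquad\square$$

**Proof of corollary 4.2.** By part (ii) of the two theorems, every exponential moment of either estimator grows at most exponentially in $n$. So Varadhan's lemma [9, theorem 4.3.1] applies. The two limits are the Legendre transforms of $I_{\rm w}$ and $I_\tau$, namely $\Lambda_{\rm w}$ and $\Lambda_\tau$. Moreover,
$$\Lambda_\tau(-1)\ge\Lambda_{\rm pal}(-1)\ge\tfrac12\Phi(0,0)=\tfrac12\log|A| .$$

It remains to prove that $I_\tau$ is not convex. Since $\Phi(\frac12,\frac12)\le0$, we have
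$$\Lambda_{\rm pal}(-\tfrac12)\ge\tfrac12\Phi(\tfrac12,\tfrac12)\ge\Lambda_{\rm w}(-\tfrac12). \tag{25}$$
On the other hand $\Lambda_{\rm pal}(0)<\Lambda_{\rm w}(0)$. So the two functions take a common value $\Lambda_*$ at some $p_*\in[-\frac12,0)$.

By (10), the line $s\mapsto p_*s-\Lambda_*$ lies below all three functions $I_{\rm w},I_{\rm per},I_{\rm pal}$. It touches $I_{\rm w}$ exactly at the subgradients of $\Lambda_{\rm w}$ at $p_*$. It touches $I_{\rm pal}$ exactly at the subgradients of $\Lambda_{\rm pal}$ at $p_*$. Both sets of subgradients are nonempty.

The subgradients of $\Lambda_{\rm w}$ at $p_*$ are nonnegative. If $p_*>-\frac12$, this holds because $-\frac12$ is a minimum point. If $p_*=-\frac12$, equality in (25) forces $\Phi(\frac12,\frac12)=0$. Then $\Lambda_{\rm w}$ vanishes on $[-1,0]$, and its only subgradient at $p_*$ is $0$.

The subgradients of $\Lambda_{\rm pal}$ at $p_*$ are at most $-\gamma$. Indeed, (5) and $D\subset[\gamma,\rho]^2$ show that $\Lambda_{\rm pal}(p)+\gamma p$ is nonincreasing for $p\le1$.

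Finally, $I_{\rm per}$ is infinite on the negative axis. Thus the line lies below $I_\tau$ and touches it on both sides of $(-\gamma,0)$, but nowhere inside that interval. This is impossible for a convex function. □
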